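# Distributed Linear Quadratic Tracking Control for Leader-Follower Multi-Agent Systems: Logarithmic Cost Bounds by Time-Varying Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the suboptimal tracking theorem of Jiao, Trentelman and Camlibel for identical stabilizable followers on a connected undirected graph. The control law remains diffusive, memoryless and common to all followers, but its gain may depend on the time elapsed since the start. Let $n$ be the agent dimension and $\kappa$ the condition number of the pinned Laplacian. For $\kappa\ge8$, an explicit bounded gain meets the cost tolerance under the same Riccati conditions as before, with the coefficient $4\kappa/(1+\kappa)^2$ replaced by $1/(1+n\log_4\kappa)$. The guaranteed ratio of the worst-case cost to its centralized optimum thus drops from order $\kappa$ to order $n\log\kappa$. On path graphs, no law of this form can guarantee a ratio of smaller order than $\log\kappa$. For a fixed agent model and graphs with bounded largest eigenvalue, a second design has ratio at most $(\frac14+o(1))\log\kappa$ whenever the agent has an eigenvalue with positive real part. The constant $\frac14$ cannot be lowered in general.

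## 1. Introduction

In distributed linear quadratic (LQ) tracking, followers must converge to a leader using only relative state information, while a global quadratic cost stays below a given tolerance. With a common diffusive gain, the network splits into modes whose loop gains differ by a factor of up to $\kappa$, the condition number of the pinned Laplacian. One gain has to serve all these modes.

Jiao et al. (2020) gave a design for leaderless networks based on one Riccati inequality, and Jiao et al. (2019) extended it to leader-follower networks. The quadratic term of their inequality has a coefficient of at most $4\kappa/(1+\kappa)^2$. Matrix inequality designs for related problems appear in Cheng and Ugrinovskii (2013), Kumar and Jain (2022), and Roy and Tallapragada (2026). However, the energy formula of Zhang and Hu (2016) implies that no design with a common constant gain can raise this coefficient for all agents.

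A second line of work gives the agents internal states. Miller and Davison (2014) approach the centralized LQ cost by decentralized periodic dynamic controllers, under connectivity and relative degree assumptions. Zhang et al. (2023) equip each agent with an observer of the whole network. Gains that increase over time are used in adaptive consensus (Li et al., 2015) and in prescribed-time control (Song et al., 2017), where the aim is convergence rather than an LQ bound.

In this paper we add no internal states and no communication. We only let the common gain depend on time, and we obtain three results.

1. For $\kappa\ge8$, the main theorem of Jiao et al. (2019) holds with the coefficient $1/(1+n\log_4\kappa)$ and an explicit time-varying gain (Theorem 5).
2. For a fixed agent and a bounded largest graph eigenvalue, the attainable cost grows at most linearly in a spectral quantity $\chi\le(\frac14+o(1))\log\kappa$. The slope contains no factor $n$ (Theorem 8(a)).
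3. On every graph, a simple unstable agent forces a loss of at least the factor $\chi$ for all common time-varying gains (Theorem 8(b)).

The new coefficient exceeds the old one exactly when $(\kappa-1)^2/(4\kappa)>n\log_4\kappa$. This holds for $\kappa\ge8$ if $n=1$, and for $\kappa\ge19$ if $n=2$. Below this threshold the earlier design gives the better bound. The followers need a common clock, and the cost bounds concern errors present at time zero.

Section 2 collects preliminaries and Section 3 states the problem. Section 4 contains the main design, and Section 5 determines the dependence on the graph. Sections 6 and 7 give examples and conclusions.

### Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\operatorname{tr}$ for the trace, $\otimes$ for the Kronecker product and $\log$ for the natural logarithm. Inequalities between symmetric matrices refer to the semidefinite order. Functions of symmetric matrices are defined through their eigenvalues.

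## 2. Preliminaries

### 2.1 Graph Theory

Consider a connected simple undirected graph on $N$ nodes with adjacency matrix $[a_{ij}]$ and Laplacian $L$. Let $G=\operatorname{diag}(g_1,\dots,g_N)$, where all $g_i\ge0$ and some $g_i>0$.

**Lemma 1** (Hong et al., 2006). *The pinned Laplacian $\Gamma=L+G$ is positive definite.*

We denote its eigenvalues by $\lambda_1\le\dots\le\lambda_N$ and put $\kappa=\lambda_N/\lambda_1$.

### 2.2 Quadratic Performance of a Single Agent

Let $(A,B)$ be stabilizable, $Q\ge0$ and $R>0$. For $\epsilon>0$, the equation
$$A^\top X_\epsilon+X_\epsilon A-X_\epsilon BR^{-1}B^\top X_\epsilon+Q+\epsilon I=0$$
has a unique positive definite solution $X_\epsilon(Q)$. As $\epsilon\downarrow0$, it decreases to a limit $X(Q)$. The infimum of $\int_0^\infty (x^\top Qx+u^\top Ru)\,dt$ over all solutions of $\dot x=Ax+Bu$ with $x(0)=x_0$ and $x(t)\to0$ equals $x_0^\top X(Q)x_0$. See Trentelman et al. (2001, Chapter 10).

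## 3. Problem Formulation

The leader and the followers are described by
$$\dot x_r=Ax_r,\qquad \dot x_i=Ax_i+Bu_i,\quad i=1,\dots,N,$$
with $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. The assumptions of Section 2 hold throughout. We use control laws
$$u_i=K(t)\Big(\sum_{j=1}^Na_{ij}(x_i-x_j)+g_i(x_i-x_r)\Big).\tag{1}$$
A gain $K:[0,\infty)\to\mathbb R^{m\times n}$ is *admissible* if it is bounded and piecewise continuous. Let $e$ be the stacked vector of the errors $x_i-x_r$, with $e(0)=e_0$. The law achieves *tracking consensus* if $e(t)\to0$ for every $e_0$. Its cost is
$$J(K)=\int_0^\infty e^\top(\Gamma\otimes Q)e+u^\top(I_N\otimes R)u\,dt .$$

**Problem 1.** Given $r,\gamma>0$, find an admissible gain that achieves tracking consensus and satisfies $J(K)<\gamma$ whenever $\|e_0\|\le r$.

Diagonalizing $\Gamma$ orthogonally splits the error system into the *modes*
$$\dot x=Ax+Bu,\qquad u=\lambda K(t)x,\qquad x(0)=x_0,\tag{2}$$
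for $\lambda=\lambda_1,\dots,\lambda_N$. The cost is the sum of the modal costs
$$J_\lambda=\int_0^\infty\lambda x^\top Qx+u^\top Ru\,dt .$$
The same transformation decouples the problem with unrestricted inputs. By Section 2.2, the centralized optimum of the worst-case cost on the ball is therefore
$$\gamma_c=r^2\|X(\lambda_NQ)\|.$$

We study design conditions of the form
$$A^\top P+PA-\sigma PBR^{-1}B^\top P+\lambda_NQ<0,\qquad P>0,\tag{3}$$
$$P<\frac{\gamma}{r^2}I.\tag{4}$$
They become weaker as the coefficient $\sigma$ increases. For $0<\sigma\le1$, the matrix $P=X_\epsilon(\lambda_NQ)/\sigma$ satisfies (3). Hence both conditions can be met whenever $\gamma>\gamma_c/\sigma$.

With the best choice of its free parameter, the result to be improved reads as follows.

**Theorem 2** (Jiao et al., 2019). *Let $\sigma=\sigma_0:=4\kappa/(1+\kappa)^2$. If $P$ satisfies (3) and (4), then the constant gain $K=-\frac{2}{\lambda_1+\lambda_N}R^{-1}B^\top P$ solves Problem 1.*

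To see that constant gains allow no larger coefficient, consider the agent
$$A=\operatorname{diag}(\tfrac12,-1,\dots,-1),\quad B=(1,0,\dots,0)^\top,\quad Q=0,\quad R=1.\tag{5}$$
Here $\gamma_c=r^2$, and $P=pI$ satisfies (3) for every $p>1/\sigma$. If a stabilizing constant gain has first entry $-k$, then $x_0=B$ gives $J_\lambda=(k\lambda)^2/(2k\lambda-1)$; compare Zhang and Hu (2016). The larger of the values at $\lambda_1$ and $\lambda_N$ is at least $1/\sigma_0$.

## 4. Suboptimal Control Design with a Time-Varying Gain

In this section we assume $\kappa\ge8$ and put
$$\sigma=\frac1{1+n\log_4\kappa}.\tag{6}$$
In particular, $\sigma\le\frac25$. Given a solution $P$ of (3), define
$$\bar A=A-BR^{-1}B^\top P,\qquad M(t)=\int_0^t\mathrm e^{-\bar A^\top\tau}PBR^{-1}B^\top P\,\mathrm e^{-\bar A\tau}\,d\tau,$$
$$K(t)=-R^{-1}B^\top P\,\big(\lambda_NP+\lambda_1M(t)\big)^{-1}\big(P+M(t)\big).\tag{7}$$
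This gain starts at the level suited to $\lambda_N$ and moves towards the level suited to $\lambda_1$.

For the proofs we use the coordinates $P^{1/2}x$ and $R^{1/2}u$, in which $P=I$ and $R=I$. Then (3) becomes
$$W:=\sigma BB^\top-A-A^\top>\lambda_NQ,$$
and
$$\Omega:=-\bar A-\bar A^\top=(2-\sigma)BB^\top+W.$$
Put $S=M/\kappa$, $Z=(I+S)^{-1}$ and $Y=I-Z=SZ$. Then $S\ge0$, $S(0)=0$, and
$$\dot S=-\bar A^\top S-S\bar A+\kappa^{-1}BB^\top,\qquad K=-\lambda_N^{-1}B^\top(Z+\kappa Y).\tag{8}$$
Since $I\le Z+\kappa Y\le\kappa I$, the gain is admissible.

The first lemma bounds the total weight of the directions in which the gain is still low. It adapts the log-determinant argument from least squares estimation (Lai and Wei, 1982).

**Lemma 3.** *The function $\eta(t)=\operatorname{tr}\big(B^\top(I+\frac43S(t))^{-2}B\big)$ satisfies*
$$\int_0^\infty\eta\,dt\le\beta:=\frac{n\log\kappa}{2-\sigma}.$$

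*Proof.* Define $f$ by $f(0)=0$ and
$$f'(s)=\frac{1}{(1+\frac43s)^2\big((2-\sigma)s+\kappa^{-1}\big)}.$$
We have $f'(S)S\ge0$ and $\Omega\ge(2-\sigma)BB^\top$. Hence (8) gives
$$\frac d{dt}\operatorname{tr}f(S)=\operatorname{tr}\big(f'(S)S\,\Omega\big)+\kappa^{-1}\operatorname{tr}\big(B^\top f'(S)B\big)\ge\eta .$$
It follows that $\int_0^\infty\eta\,dt\le nf(\infty)$. Put $a=2/(3\kappa)\le\frac1{12}$. Rescaling $s$ yields
$$(2-\sigma)f(\infty)\le\int_0^\infty\frac{ds}{(1+s)^2(s+a)}=\frac{\log(1/a)}{(1-a)^2}-\frac1{1-a}\le\log\frac1a-1+\frac{2a\log(1/a)}{(1-a)^2}.$$
The last fraction increases on $(0,\frac1{12}]$ and is below $\frac12$ at $a=\frac1{12}$. The right-hand side is thus at most $\log(3\kappa/2)-\frac12<\log\kappa$. ∎

Next we bound the cost of every mode. The Lyapunov function depends on $\lambda$, as in Popov-type robustness analysis (Haddad and Bernstein, 1995).

**Lemma 4.** *For every $\lambda\in[\lambda_1,\lambda_N]$, the solutions of (2) with the gain (7) tend to zero and satisfy $J_\lambda\le x_0^\top Px_0$.*

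*Proof.* Let $\theta=\lambda/\lambda_N\in[1/\kappa,1]$. Put $y_0=B^\top Zx$, $y_1=B^\top Yx$ and $y=y_0+y_1=B^\top x$. Then
$$u=-\theta y_0-\kappa\theta y_1,\qquad \dot x=\bar Ax+B(u+y).$$
Define
$$q=\frac{\kappa\theta}{1+\theta},\qquad V=x^\top(I+qY)x,\qquad \ell=x^\top Wx+\frac2{1+\theta}\|u\|^2 .$$

*Step 1: a differential inequality.* By the definition of $W$,
$$\frac d{dt}\|x\|^2=\sigma\|y\|^2+2y^\top u-x^\top Wx.\tag{9}$$
From (8) and $Z=I-Y$ we get
$$\dot Y=Z\dot SZ=-\bar A^\top Y-Y\bar A-Y\Omega Y+\kappa^{-1}ZBB^\top Z .$$
Since $x^\top Y\Omega Yx\ge(2-\sigma)\|y_1\|^2$, this implies
$$\frac d{dt}\big(x^\top Yx\big)\le2y_1^\top(u+y_0)+\sigma\|y_1\|^2+\kappa^{-1}\|y_0\|^2.\tag{10}$$
Moreover, $qy_1=-(u+\theta y_0)/(1+\theta)$, so
$$2qy_1^\top(u+y_0)=-\frac2{1+\theta}\|u\|^2-2y_0^\top u-\frac{2\theta}{1+\theta}\|y_0\|^2 .$$
Adding $q$ times (10) to (9) therefore gives
$$\begin{aligned}\dot V+\ell&\le\sigma\|y\|^2+2y_1^\top u+q\sigma\|y_1\|^2-\frac\theta{1+\theta}\|y_0\|^2\\&=\Big(\sigma-\frac\theta{1+\theta}\Big)\|y_0\|^2+2(\sigma-\theta)y_0^\top y_1-(2\kappa\theta-\sigma-q\sigma)\|y_1\|^2 .\end{aligned}$$
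Both $1$ and $q$ are at most $\kappa\theta$, so the last bracket is at least $2\kappa\theta(1-\sigma)$. Maximizing over $y_1$, we obtain
$$\dot V+\ell\le\delta(\theta)\|y_0\|^2,\qquad\delta(\theta):=\sigma-\frac\theta{1+\theta}+\frac{(\sigma-\theta)^2}{2\kappa\theta(1-\sigma)}.\tag{11}$$

*Step 2: integration.* Because $q\ge\kappa/(1+\kappa)\ge\frac89$,
$$Z(I+qY)^{-1}Z=(I+S)^{-1}\big(I+(1+q)S\big)^{-1}\le\big(I+\tfrac43S\big)^{-2}.$$
The Cauchy–Schwarz inequality then gives $\|y_0\|^2\le\eta V$. Write $\delta_+=\max\{\delta(\theta),0\}$. By (11), the function $E(t)=V(t)+\int_0^t\ell\,d\tau$ satisfies $\dot E\le\delta_+\eta E$, with $E(0)=\|x_0\|^2$. Lemma 3 now yields
$$\int_0^\infty\ell\,dt\le\mathrm e^{\beta\delta_+}\|x_0\|^2.\tag{12}$$

*Step 3: the exponent.* We claim that $\mathrm e^{\beta\delta_+}\le2/(1+\theta)$. Since $\theta\le1$, it suffices to show that
$$h(\theta):=\beta\delta(\theta)+\log\frac{1+\theta}2\le0\quad\text{on }[1/\kappa,1].$$
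Put $\delta_0=\frac{\sigma(2-\sigma)}{2(1-\sigma)}$. By (6), $\beta\delta_0=\log2$. From $\sigma\le\frac25$ we get $\delta_0\le\frac8{15}$, and hence $\beta\ge\frac54$. The last term of $\delta$ is convex in $\theta>0$, so
$$h''(\theta)\ge\frac{2\beta}{(1+\theta)^3}-\frac1{(1+\theta)^2}>0.$$
Only the two endpoints need checking. At $\theta=1$,
$$h(1)=\beta\Big(\sigma-\frac12+\frac{1-\sigma}{2\kappa}\Big)\le\beta\Big(\frac25-\frac12+\frac1{16}\Big)<0.$$
At $\theta=1/\kappa\le\frac18$,
$$\delta(\theta)=\delta_0-\frac\theta{1+\theta}+\theta\,\frac{\theta-2\sigma}{2(1-\sigma)}\le\delta_0-\frac89\theta+\frac{\theta^2}2\le\delta_0-\frac45\theta,$$
so $h(\theta)\le-\theta+\log(1+\theta)\le0$. This proves the claim.

Finally,
$$\lambda x^\top Qx+\|u\|^2\le\theta x^\top Wx+\|u\|^2\le\frac{1+\theta}2\,\ell .$$
Together with (12), this gives $J_\lambda\le\|x_0\|^2$. As $W>0$, (12) also shows that $x$ is square integrable. So is $\dot x$, because $K$ is bounded. Hence $x(t)\to0$. ∎

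We can now state the main result.

**Theorem 5.** *Let $\kappa\ge8$ and $\sigma=1/(1+n\log_4\kappa)$. Then (3) has a solution. For any solution $P$, the law (1) with the gain (7) achieves tracking consensus, and*
$$J(K)\le e_0^\top(I_N\otimes P)e_0\quad\text{for all }e_0.$$
*If $P$ also satisfies (4), this gain solves Problem 1. In particular, Problem 1 is solvable for every $\gamma>(1+n\log_4\kappa)\gamma_c$.*

*Proof.* Apply Lemma 4 to the $N$ modes and add the bounds. The orthogonal transformation to modal coordinates leaves $I_N\otimes P$ unchanged, which gives the stated inequality. Under (4), it implies $J(K)\le\|P\|r^2<\gamma$ on the ball. Solvability of (3) and the last assertion follow from the observation after (4). ∎

**Remark.** Lemma 4 covers a whole interval of values of $\lambda$. One may therefore replace $\lambda_1$ by a positive lower bound and $\lambda_N$ by an upper bound, and $\kappa\ge8$ can always be arranged in this way. Applied to the nonzero eigenvalues of $L$, the lemma also gives the corresponding result for the leaderless problem of Jiao et al. (2020).

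## 5. Sharp Dependence on the Graph

We now show that the logarithm is unavoidable, and that for a fixed agent the factor $n$ can be removed from the leading term. This section does not assume $\kappa\ge8$.

For a probability vector $\mu\in\mathbb R^N$, put
$$h_i(s)=\lambda_i^2\mathrm e^{-2\lambda_is},\qquad H_\mu=\sum_{i=1}^N\mu_ih_i,\qquad \chi=\max_\mu\Big(\int_0^\infty\sqrt{H_\mu(s)}\,ds\Big)^2 .$$
The maximum exists because the integral is continuous in $\mu$, by dominated convergence.

**Lemma 6.**

*(a) There is a positive continuous probability density $\omega$ on $[0,\infty)$ with $\int_0^\infty h_i/\omega\,ds\le\chi$ for all $i$.*

*(b) Uniformly over all networks, $\chi\le(\frac14+o(1))\log\kappa$ as $\kappa\to\infty$.*

*(c) If $\kappa>1$ and $d=\max_i\log(\lambda_{i+1}/\lambda_i)$, then*
$$\chi\ge\frac{\log\kappa}{4+16\mathrm e^{-2}d}.$$

*Proof.* (a) Let $H=H_\mu$ for a maximizing $\mu$. As $\epsilon\downarrow0$, the quotients $\big(\sqrt{H+\epsilon(h_i-H)}-\sqrt H\big)/\epsilon$ increase to $(h_i-H)/(2\sqrt H)$. They are integrable and have nonpositive integrals. By monotone convergence,
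$$\int_0^\infty h_i/\sqrt H\,ds\le\int_0^\infty\sqrt H\,ds=\sqrt\chi .$$
Take $\omega=\sqrt{H/\chi}$.

(b) For $0<\epsilon<1$, let $w(s)=\mathrm e^{-\epsilon\lambda_1s}/(s+\epsilon/\lambda_N)$. The Cauchy–Schwarz inequality gives
$$\chi\le\int_0^\infty w\,ds\cdot\max_i\int_0^\infty\frac{h_i}w\,ds\le\Big(\log\Big(1+\frac\kappa\epsilon\Big)+\frac1\epsilon\Big)\Big(\frac1{(2-\epsilon)^2}+\frac\epsilon{2-\epsilon}\Big).$$
Here the first integral was split at $s=1/\lambda_1$. Now let $\kappa\to\infty$ and then $\epsilon\to0$.

(c) Take $\mu_i=\log(\lambda_{i+1}/\lambda_i)/\log\kappa$ for $i<N$, and $\mu_N=0$. Then $s^2H_\mu(s)\log\kappa$ is a left Riemann sum of the function $\tau\mapsto\exp(2\tau-2\mathrm e^\tau)$, with nodes $\log(\lambda_is)$ and mesh $d$. This function has integral $\frac14$ over $\mathbb R$, and its total decrease is $\mathrm e^{-2}$. Hence
$$s^2H_\mu(s)\le D:=\frac{\frac14+\mathrm e^{-2}d}{\log\kappa}.$$
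Thus $\sqrt{H_\mu}\ge sH_\mu/\sqrt D$. Since $\int_0^\infty sH_\mu\,ds=\frac14$, we get $\chi\ge1/(16D)$. ∎

The next lemma says that once all modes lie in a common hyperplane, the remaining cost does not depend on $\kappa$. It uses the equivalent control idea from high-gain feedback (Young et al., 1977). Let $\mathcal R$ be the reachable subspace of $(A,B)$. In the remaining proofs we scale the input so that $R=I$.

**Lemma 7.** *Fix $A,B,Q,R$ and $\bar\lambda>0$. There is a constant $C_1$ with the following property. For every network with $\lambda_N\le\bar\lambda$ and every $\psi_0\notin\mathcal R^\perp$, some admissible gain makes all modes decay exponentially and gives $J_{\lambda_i}\le C_1\|x_0\|^2$ for all $i$ whenever $\psi_0^\top x_0=0$.*

*Proof.* *Step 1: a target feedback of rank one.* Choose $F$ such that $A+BF$ is Hurwitz. On consecutive intervals of length $\tau$, activate the $m$ input channels cyclically, feeding the active channel with $m$ times the corresponding entry of $Fx$. The transition matrix over one cycle is $I+m\tau(A+BF)+O(\tau^2)$, so this feedback is exponentially stabilizing for small $\tau$. Fix such a $\tau$. Write the feedback as $u=\nu(t)f(t)^\top x$, with $\nu$ and $f$ constant on each interval. Choose $C_1$ such that it satisfies
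$$\int_0^\infty\bar\lambda x^\top Qx+\|u\|^2\,dt\le(C_1-1)\|x_0\|^2 .$$

Now fix the network. By Theorem 2, some constant gain $K_\infty$ stabilizes all modes, with costs at most $C_\infty\|x_0\|^2$ for some $C_\infty$. For large $T$, the target feedback satisfies
$$\int_0^T\bar\lambda x^\top Qx+\|u\|^2\,dt+C_\infty\|x(T)\|^2<C_1\|x_0\|^2\quad\text{for all }x_0\ne0.\tag{13}$$

Let $\dot\psi=-(A+B\nu f^\top)^\top\psi$ with $\psi(0)=\psi_0$, and put $b=\psi^\top B\nu$. The subspace $\mathcal R^\perp$ is invariant under this flow in both time directions, so $\psi(t)\notin\mathcal R^\perp$. At the start $t_0$ of an interval, the vectors $\nu$ with $\psi(t_0)^\top A^jB\nu=0$ for all $j\ge0$ therefore form a proper subspace. Going through the finitely many intervals in order, perturb $\nu$ out of this subspace, by so little that (13) persists. Feedback does not change the reachable subspace of $(A,B\nu)$. Hence $b$ is analytic and not identically zero on each interval, and $b\ne0$ almost everywhere on $[0,T]$.

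*Step 2: realization in every mode.* Use $K=-kb\nu\psi^\top$ on $[0,T]$, with $k>0$, and $K_\infty$ afterwards. Let $\psi_0^\top x_0=0$. In mode $\lambda$ we have $u=\nu v$, and $z=\psi^\top x$ satisfies
$$\dot z=b(v-\rho),\qquad v=-k\lambda bz,\qquad z(0)=0,\tag{14}$$
with $\rho=f^\top x$. Regard (14) as a linear map $\mathcal T_k:\rho\mapsto v$. The identity $\frac d{dt}\big(\frac12k\lambda z^2\big)=-v(v-\rho)$ shows that $\mathcal T_k$ has norm at most one on every $L^2(0,t)$.

Suppose that $\rho=b\varphi$ with $\varphi\in C^1$ and $\varphi(0)=0$. Then $\xi=k\lambda z+\varphi$ satisfies $v-\rho=-b\xi$ and $\dot\xi=-k\lambda b^2\xi+\dot\varphi$. Consequently $|\xi|\le\|\dot\varphi\|_{L^1}$, and
$$k\lambda\|v-\rho\|_{L^2}^2\le\int_0^T\xi\dot\varphi\,dt\le\|\dot\varphi\|_{L^1}^2 .$$
Such functions $\rho$ are dense in $L^2(0,T)$, because $b$ is bounded and nonzero almost everywhere. So $\mathcal T_k\rho\to\rho$ for every $\rho\in L^2(0,T)$ as $k\to\infty$.

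Let $\bar x$ be the target trajectory from $x_0$, and put $\bar v=f^\top\bar x$. Then
$$v-\bar v=\mathcal T_k\big(f^\top(x-\bar x)\big)+(\mathcal T_k\bar v-\bar v).$$
Variation of constants gives, with $c$ independent of $k$,
$$\|x(t)-\bar x(t)\|^2\le c\int_0^t\|x-\bar x\|^2\,ds+c\|\mathcal T_k\bar v-\bar v\|_{L^2}^2 .$$
By Gronwall's inequality, $x\to\bar x$ uniformly, and hence $v\to\bar v$ in $L^2$. There are finitely many modes, and the left-hand side of (13) is a quadratic form in $x_0$. For large $k$, (13) therefore holds in all modes for all nonzero $x_0\perp\psi_0$. ∎

**Theorem 8.**

*(a) Fix $A,B,Q,R$, a bound $\bar\lambda>0$ and any $p>\|X(0)\|$. There is a constant $C$ such that, on every network with $\lambda_N\le\bar\lambda$, some admissible gain achieves tracking consensus and*
$$J(K)\le(p\chi+C)\|e_0\|^2\quad\text{for all }e_0.$$

*(b) For the agent (5), which has $\|X(0)\|=1$, and for every network, each admissible gain achieving tracking consensus has $J(K)\ge\chi\|e_0\|^2$ for some $e_0\ne0$.*

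*Proof.* (a) If $B=0$, then $A$ is Hurwitz and $K=0$ suffices. Let $B\ne0$. For a unit vector $\psi_0$, put $\psi(t)=\mathrm e^{-A^\top t}\psi_0$ and $b=B^\top\psi$. We first choose $\psi_0$ such that $\int_0^\infty\|b\|^2dt>1/p$.

Suppose that $A$ has an eigenvalue with positive real part. Choose $\psi_0$ with $\psi(t)\to0$, and choose $P=X_\epsilon(0)<pI$. Then $\frac d{dt}(\psi^\top P^{-1}\psi)\ge-\|b\|^2$, and integration gives the inequality. If $A$ has no such eigenvalue, choose $\psi_0$ with $B^\top\psi_0\ne0$. Then $b$ is a nonzero exponential polynomial whose exponents have nonnegative real parts, so the integral is infinite.

Fix $T,\epsilon_0>0$ such that the set $\mathcal E=\{t\in[0,T]:\|b(t)\|\ge\epsilon_0\}$ satisfies
$$w:=\int_{\mathcal E}\|b\|^2dt>1/p .$$
By analyticity, $\mathcal E$ is a finite union of intervals. These choices do not depend on the network.

Take $\omega$ from Lemma 6(a). For $0<\alpha<1$, define $\vartheta$ on $[0,T]$ by
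$$\int_0^{\vartheta(t)}\omega\,ds=\frac\alpha w\int_{\mathcal E\cap[0,t]}\|b\|^2\,ds .$$
Use $K=-\dot\vartheta\,b\psi^\top/\|b\|^2$ on $\mathcal E$, and $K=0$ on the rest of $[0,T]$. In mode $\lambda_i$, the variable $z=\psi^\top x$ obeys $\dot z=b^\top u=-\lambda_i\dot\vartheta z$. Thus $z=z(0)\mathrm e^{-\lambda_i\vartheta}$, and
$$\int_0^T\|u\|^2dt=z(0)^2\,\frac\alpha w\int_0^{\vartheta(T)}\frac{h_i}\omega\,ds\le p\chi\|x_0\|^2 .$$
Also, $\int_0^T\|u\|\,dt\le\epsilon_0^{-1}\int_0^T|\dot z|\,dt\le\|x_0\|/\epsilon_0$. Hence $\|x(t)\|\le C_2\|x_0\|$ on $[0,T]$, with $C_2$ independent of $\alpha$ and of the network. The state cost on $[0,T]$ is at most $\bar\lambda\|Q\|TC_2^2\|x_0\|^2$.

From time $T$ on, use the shifted gain of Lemma 7 for the vector $\psi(T)$. This vector lies outside $\mathcal R^\perp$ because $b\not\equiv0$. Splitting $x(T)$ into components orthogonal and parallel to $\psi(T)$ bounds the remaining cost by
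$$\big(2C_1C_2^2+C'\mathrm e^{-2\lambda_1\vartheta(T)}\big)\|x_0\|^2 .$$
Here $C'$ depends on the network but not on $\alpha$. Since $\vartheta(T)\to\infty$ as $\alpha\uparrow1$, we can make $C'\mathrm e^{-2\lambda_1\vartheta(T)}\le1$. Summing over the modes proves (a).

(b) Let $-\dot\vartheta$ be the first entry of $K$, with $\vartheta(0)=0$. For $x_0=B$, mode $\lambda_i$ has the solution $x=\mathrm e^{t/2-\lambda_i\vartheta}B$. Tracking consensus thus forces $\vartheta(t)\to\infty$. Since $\int_0^\infty\mathrm e^{-t}dt=1$, the Cauchy–Schwarz inequality gives, for every $\mu$,
$$\sum_i\mu_iJ_{\lambda_i}=\int_0^\infty\mathrm e^t\dot\vartheta^2H_\mu(\vartheta)\,dt\ge\Big(\int_0^\infty|\dot\vartheta|\sqrt{H_\mu(\vartheta)}\,dt\Big)^2\ge\Big(\int_0^\infty\sqrt{H_\mu(s)}\,ds\Big)^2 .$$
So $J_{\lambda_i}\ge\chi$ for some $i$. Choose $e_0$ in that mode. ∎

**Remark.** By Theorem 8(b), conditions (3) and (4) cannot suffice for all agents of dimension $n$ if $\sigma>1/\chi$. For a path pinned at one end with unit gain,
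$$\lambda_i=4\sin^2\frac{(2i-1)\pi}{4N+2}.$$
Then $d\le\log9$, and Lemma 6(c) gives $\chi\ge\frac19\log\kappa$. For each fixed $n$, the coefficient (6) therefore has the best possible order in $\kappa$.

**Remark.** Suppose that $A$ has an eigenvalue with positive real part. Then $0<r^2\|X(0)\|\le\gamma_c$. For a fixed such agent and bounded $\lambda_N$, Theorem 8(a) and Lemma 6(b) give a worst-case cost of at most $(\frac14+o(1))\gamma_c\log\kappa$. The constant is sharp. Indeed, for a path with $G=N^{-1/2}I$ we have $\lambda_N\le5$, $\kappa\to\infty$ and $d\le2\pi/\sqrt N$. On these networks the agent (5) requires a cost of at least $(\frac14-o(1))\gamma_c\log\kappa$.

## 6. Numerical Examples

First take the scalar agent $A=\frac12$, $B=R=1$, $Q=0$, on a path of 100 followers pinned at one end with unit gain. Here $\lambda_1\approx2.443\cdot10^{-4}$, $\lambda_N\approx3.999$ and $\kappa\approx16370<4^7$. Every stabilizing constant gain has worst-case cost at least $r^2/\sigma_0>4090\,r^2$. In contrast, (6) gives $\sigma>\frac18$, so $P=8$ satisfies (3). The gain (7) is
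$$K(t)=-8\,\frac{8+M(t)}{8\lambda_N+\lambda_1M(t)},\qquad M(t)=\frac{64}{15}\big(\mathrm e^{15t}-1\big),$$
and Theorem 5 guarantees $J(K)\le8r^2$.

Next take the five oscillators of Jiao et al. (2019), with
$$A=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad B=\begin{pmatrix}0\\1\end{pmatrix},\quad Q=\begin{pmatrix}2&0\\0&1\end{pmatrix},\quad R=1,$$
$\lambda_1\approx0.1392$ and $\lambda_5\approx4.1149$. The coefficient rises from $0.127$ to $0.170$. Setting the left-hand side of (3) equal to $-0.01I$ gives
$$P\approx\begin{pmatrix}12.23&3.23\\3.23&7.89\end{pmatrix}.$$
On this small graph the certified bound falls from about $15.20\,r^2$ to about $13.95\,r^2$.

## 7. Conclusion

We have considered distributed LQ tracking with a memoryless diffusive law whose common gain varies in time. For $\kappa\ge8$, one Riccati inequality of the agent dimension yields an explicit gain. Its guaranteed loss relative to centralized control is $1+n\log_4\kappa$, compared with $(1+\kappa)^2/(4\kappa)$ for constant gains. In this class of laws the logarithmic order is optimal. For fixed exponentially unstable agents and bounded $\lambda_N$, the worst-case leading constant is $\frac14$. Whether the factor $n$ can be removed from (6) uniformly over all agents remains open.
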